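\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,times}
\usepackage[margin=1in]{geometry}
\usepackage[small,bf]{caption}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}

\title{Minimax Policies for Unconstrained Linear Optimization\\ with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
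We determine the minimax regret of unconstrained linear bandits, where the player competes with every $u\in\R^d$ for $n$ rounds and may lose at most $\epsilon$ in total. It was conjectured that the Euclidean rate is $\|u\|\sqrt{n(d+\Lambda)}$, where $\Lambda=\log(n\|u\|/\epsilon)$. We make three contributions. First, we disprove the conjecture for oblivious adversaries. With high probability one can attain $\|u\|\sqrt{(n+\sqrt{dn})\Lambda}$, and this is optimal whenever it is below the trivial bound $\|u\|n$. For $n\ge d$ this is the full information rate, which does not depend on the dimension. Second, for an arbitrary norm and $n\ge d^2$, we show that the best high probability regret is $D\|u\|\sqrt n$ up to logarithmic factors, where $D$ is the Banach--Mazur distance from the unit ball to an ellipsoid. Third, we prove that the conjectured rate is the correct one, up to a numerical constant, for adaptive adversaries.
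\end{abstract}

\section{Introduction}
This paper is about the following game, played in $\R^d$ with a norm $\|\cdot\|$ whose dual is $\|\cdot\|_*$. In round $t=1,\dots,n$, where $n\ge2$ is known, the adversary selects a loss vector $z_t$ with $\|z_t\|_*\le1$. At the same time the player selects an arbitrary $a_t\in\R^d$, possibly at random. The player pays $a_t^\top z_t$ and observes nothing else. An {\em oblivious} adversary fixes all the loss vectors before the game starts, while an {\em adaptive} one may let $z_t$ depend on $a_1,\dots,a_{t-1}$.

The player starts with a budget $\epsilon>0$. We write $W_t=\epsilon-\sum_{s\le t}a_s^\top z_s$ for the wealth after round $t$, and $Z_t=z_1+\dots+z_t$. The regret with respect to $u\in\R^d$ is
\begin{equation}\label{eq:regret}
R_n(u)=\sum_{t=1}^n(a_t-u)^\top z_t=\epsilon-W_n-u^\top Z_n .
\end{equation}
The aim is to make $R_n(u)$ small for all $u$ while keeping $R_n(0)\le\epsilon$. We call a strategy {\em safe} if $\|a_t\|\le W_{t-1}$ almost surely for all $t$. This is the same as asking that $R_n(0)\le\epsilon$ almost surely, whatever the losses. We call it {\em safe on average} if its actions are integrable and $\E R_n(0)\le\epsilon$ against every adversary of the type considered. Throughout the paper $|\cdot|$ is the Euclidean norm, $c$ and $C$ are positive numerical constants, and
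$$\Lambda(U)=\log\bigl(n\max\{1,U/\epsilon\}\bigr).$$

\subsection{Contributions and relation to previous works}
With full information and the Euclidean norm, the minimax regret for $|u|\ge\epsilon$ is of order $|u|\sqrt{n\Lambda}$, where $\Lambda=\Lambda(|u|)$; see \cite{SM12}, \cite{MO14} and \cite{OP16}. The bandit version was studied by \cite{HCL20}, \cite{LZZZ22}, \cite{RJCV26} and \cite{JBIC26}. The standard approach, following \cite{CO18}, learns the length of $u$ by betting and its direction with an algorithm for the unit ball. If the latter is the Mirror Descent strategy of \cite{BCK12}, the expected regret is of order
\begin{equation}\label{eq:conj}
|u|\sqrt{n(d+\Lambda)},
\end{equation}
up to a factor $\log n$ in front of $d$. To our knowledge every existing bound contains the term $|u|\sqrt{dn}$. \cite{JBIC26} conjectured that this approach is minimax optimal when $|u|$ is fixed in advance. They write the rate as $\Theta\bigl(|u|\sqrt{n(d\vee\log|u|)}\bigr)$. They proved a $\sqrt{dn}$ lower bound on the unit ball, and pointed out that it does not settle the question, because the regret of the bettor could be very negative. We settle the conjecture for both types of adversary.

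Our first contribution is to show that it fails for oblivious adversaries. We give a safe strategy, running in time $O(d)$ per round, whose regret is of order
\begin{equation}\label{eq:rate}
|u|\min\Bigl\{n,\sqrt{(n+\sqrt{dn})\Lambda}\Bigr\},
\end{equation}
both in expectation and with high probability. No safe strategy can guarantee less with probability greater than $1/2$. For $n\ge d$ the rate is also optimal in expectation, and the price of bandit information in the sense of \cite{DHK07} is a numerical constant. Moreover, up to logarithmic factors, the regret becomes sublinear after $d^{1/3}$ rounds, whereas \eqref{eq:conj} needs $d$ rounds.

The starting point is the sampling scheme of \cite{BCK12} for the Euclidean ball. Each round is either a pure exploitation round or an isotropic exploration round centered at the origin, and only the latter enter the loss estimate. The estimate then has a second moment of order $d$ instead of $d^2$. We explore with random sign vectors, as in \cite{Sha15}, so that the second moment is of order one in {\em every} direction. The estimate of $Z_t$ is then off by $\sqrt{dn}$ in norm, but only by $\sqrt n$ along any fixed direction. We bet a fraction of the wealth that is a {\em linear} function of this estimate. Against an oblivious adversary, only fixed directions appear in the analysis of such a bet. The player can thus become rich without ever learning the direction of $Z_n$.

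Our second contribution concerns general norms, and it rests on the other main idea of \cite{BCK12}, which is to work in the geometry of an extremal ellipsoid and to sample its contact points. Let $D$ be the Banach--Mazur distance from $(\R^d,\|\cdot\|)$ to Euclidean space. Running our strategy in the best ellipsoid gives a regret of order $D\|u\|\sqrt{n\Lambda}$. We prove that for $n\ge d^2$ this is optimal up to logarithmic factors, for {\em every} norm. Here it is the adversary who samples contact points. For the $\ell_p$ norm the rate is $d^{|1/2-1/p|}\sqrt n$. In contrast, when the player is confined to the $\ell_p$ ball, the rate is $\sqrt{dn}$ for $p\le2$ and jumps to $d\sqrt n$ for $p>2$ \citep{BCL18}.

Our third contribution is to prove that \eqref{eq:conj} is the minimax rate against adaptive adversaries. The main novelty here is the lower bound. The upper bound holds with high probability for all $u$ simultaneously, so it does not matter whether $u$ is chosen before or after the game. Up to logarithmic factors it could also be derived from the recent high probability bound of \cite{May26} for the ball. The direct proof that we give has no such factors.

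\subsection{Outline of the paper}
Section~\ref{sec:alg} describes the template that all our strategies share and gives a general bound for it. Section~\ref{sec:euclid} establishes the rate \eqref{eq:rate} and extends the upper bound to switching comparators. Section~\ref{sec:norms} deals with arbitrary norms, and Section~\ref{sec:adaptive} with adaptive adversaries.

\section{Algorithms}\label{sec:alg}
In this section and the next the norm is Euclidean. Our template, called {\sc bet}, is shown in Figure~\ref{fig:bet}. The quantity $V_t$ is the capital of a bettor who starts with one unit. The player holds $n$ shares of this bettor and sells one after each round, which is a simple form of the insurance of \cite{DRS11}. The exploration actions are very short. This is harmless because the loss is observed exactly, as is standard in the adversarial model.

\begin{figure}[t]
\noindent\fbox{\begin{minipage}{0.97\textwidth}
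\textbf{Algorithm:} {\sc bet}.\\
\textbf{Parameters:} budget $\epsilon$; a rule that computes from the first $t-1$ rounds a vector $b_t$ with $|b_t|\le1/2$.

\medskip
Set $V_0=1$. In round $t$, draw $\xi_t\in\{0,1\}$ and $\sigma_t\in\{-1,1\}^d$ uniformly and independently.
\begin{itemize}
\item[(a)] If $\xi_t=0$, play $a_t=\frac{\epsilon}{2n\sqrt d}\,\sigma_t$. If $\xi_t=1$, play $a_t=-\frac{\epsilon}{2n}(n-t+1)V_{t-1}b_t$.
\item[(b)] Set $\tz_t=2(1-\xi_t)(\sigma_t^\top z_t)\sigma_t$ and $\tZ_t=\tz_1+\dots+\tz_t$.
\item[(c)] Set $V_t=V_{t-1}(1+\xi_t\,b_t^\top z_t)$.
\end{itemize}
\end{minipage}}
\caption{The {\sc bet} template. Steps (b) and (c) only use the observed loss $a_t^\top z_t$.}\label{fig:bet}
\end{figure}

\begin{theorem}\label{th:bet}
Against any adversary {\sc bet} is safe, and for all $u\in\R^d$,
$$R_n(u)\le\epsilon+|u|\,|Z_n|-\frac{\epsilon}{2n}\max_{1\le t\le n}V_t .$$
In particular $R_n(u)\le\epsilon$ as soon as $\log V_t\ge3\Lambda(|u|)$ for some $t$.
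\end{theorem}
\begin{proof}
All the $V_t$ are positive. An exploration round costs at most $\epsilon/(2n)$ and leaves $V_t$ unchanged. An exploitation round earns $\frac{\epsilon}{2n}(n-t+1)(V_t-V_{t-1})$. Summing by parts,
$$W_t\ge\frac{\epsilon}{2n}\Bigl((n-t)(1+V_t)+\sum_{s=1}^tV_s\Bigr).$$
This gives $|a_{t+1}|\le W_t$ for $t<n$, and by \eqref{eq:regret} it gives the regret bound. For the last claim, note that $\frac{\epsilon}{2n}e^{3\Lambda(|u|)}\ge n^2|u|/2\ge|u|\,|Z_n|$.
\end{proof}

The estimate $\tz_t$ is unbiased because $\E\,\sigma_t\sigma_t^\top=I_d$. The next lemma shows that its fluctuations along a given direction do not depend on $d$.

\begin{lemma}\label{lem:conc}
Consider any adversary. Let $v_1,\dots,v_n$ be vectors of norm at most $1$, with $v_t$ determined before $(\xi_t,\sigma_t)$ is drawn. Each of the following inequalities holds with probability at least $1-e^{-x}$:
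\begin{align}
\sum_{t=1}^n(\sigma_t^\top v_t)^2&\le2n+4x&&(x>0),\label{eq:squares}\\
\sum_{t=1}^n(\tz_t-z_t)^\top v_t&\le12\sqrt{nx}&&(0<x\le n).\label{eq:bernstein}
\end{align}
\end{lemma}
\begin{proof}
All expectations are conditional on the past, including $z_t$ and $v_t$. Let $g$ be an independent standard Gaussian. Since $\E e^{\lambda\sigma_t^\top v_t}\le e^{\lambda^2/2}$ for all $\lambda$,
$$\E\,e^{(\sigma_t^\top v_t)^2/4}=\E\,e^{g\,\sigma_t^\top v_t/\sqrt2}\le\E\,e^{g^2/4}=\sqrt2 .$$
Multiplying over $t$ and using Markov's inequality gives \eqref{eq:squares}.

Now let $Y=\tz_t^\top v_t$. We have $|Y|\le(\sigma_t^\top z_t)^2+(\sigma_t^\top v_t)^2$, so $\E e^{|Y|/8}\le\sqrt2$ by Cauchy--Schwarz. For $0\le\lambda\le1/8$, comparing power series gives $e^{\lambda Y}\le1+\lambda Y+64\lambda^2(e^{|Y|/8}-1)$. Hence $\E e^{\lambda(Y-\E Y)}\le e^{27\lambda^2}$. With probability at least $1-e^{-x}$ the sum in \eqref{eq:bernstein} is therefore at most $27\lambda n+x/\lambda$, and we take $\lambda=\frac18\sqrt{x/n}$.
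\end{proof}

We also fix a $\frac12$-net $\cN$ of the unit sphere with at most $5^d\le e^{2d}$ points. Recall that $|y|\le2\max_{v\in\cN}v^\top y$ for every vector $y$, and that the operator norm of a matrix $A$ with $d$ columns is at most $2\max_{v\in\cN}|Av|$.

\section{Dimension-free regret for the Euclidean norm}\label{sec:euclid}
Here the adversary is oblivious. We use the linear rule
\begin{equation}\label{eq:linear}
b_t=\eta\,\tZ_{t-1}\,\one\bigl\{\eta|\tZ_{t-1}|\le\tfrac12\bigr\},\qquad\eta=\frac{1}{64(n+\sqrt{dn})}.
\end{equation}

\begin{theorem}\label{th:upper}
Fix $z_1,\dots,z_n$ and $\delta\in(0,1)$. With probability at least $1-\delta$, {\sc bet} with rule \eqref{eq:linear} satisfies, for all $u\in\R^d$,
$$R_n(u)\le\epsilon+|u|\max\Bigl\{200\sqrt{n\log(4n/\delta)},\ 56\sqrt{(n+\sqrt{dn})\Lambda(|u|)}\Bigr\}.$$
In particular, for all $u\in\R^d$,
$$\E R_n(u)\le\epsilon+401\,|u|\sqrt{(n+\sqrt{dn})\Lambda(|u|)}.$$
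\end{theorem}
\begin{proof}
Let $x=\log(4n/\delta)$ and $\Gamma=\max_t|Z_t|$, and let $\tau$ be a round at which this maximum is attained. Both $\Gamma$ and $\tau$ are deterministic. By Theorem~\ref{th:bet} we always have $R_n(u)\le\epsilon+|u|\Gamma$, so we may assume that $\Gamma\ge200\sqrt{nx}$. As $\Gamma\le n$, this forces $x\le n$. We will show that with probability at least $1-\delta$,
\begin{equation}\label{eq:growth}
\log V_\tau\ge\eta\,\Gamma^2/16 .
\end{equation}
This is enough. If $\eta\Gamma^2/16\ge3\Lambda(|u|)$ then $R_n(u)\le\epsilon$ by Theorem~\ref{th:bet}. Otherwise
$$\Gamma^2\le48\Lambda(|u|)/\eta\le56^2(n+\sqrt{dn})\Lambda(|u|).$$

We first check that the truncation in \eqref{eq:linear} is inactive. Let $A$ be the $n\times d$ matrix with rows $\sigma_t^\top$. Apply \eqref{eq:squares} once with $v_t=z_t$ at level $n$, and once for each $v\in\cN$ at level $n+2d$. Outside an event of probability $2e^{-n}$, we get that $\sum_t(\sigma_t^\top z_t)^2\le6n$ and that $A$ has operator norm at most $2\sqrt{6n+8d}$. Each $\tZ_t$ is then of the form $A^\top\alpha$ with $|\alpha|\le2\sqrt{6n}$, and so
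$$|\tZ_t|\le4\sqrt{6n(6n+8d)}\le28(n+\sqrt{dn})\le\frac1{2\eta}.$$
Write $y_t=\tZ_{t-1}^\top z_t$. Since $\log(1+r)\ge r-r^2$ for $|r|\le1/2$, it follows that
\begin{equation}\label{eq:logV}
\log V_\tau\ge\eta\sum_{t\le\tau}\xi_ty_t-\eta^2\sum_{t\le\tau}y_t^2 .
\end{equation}

For the quadratic term, note that each $z_t$ is a fixed vector. By \eqref{eq:bernstein}, outside an event of probability $2ne^{-x}$, we have $|y_t|\le\Gamma+12\sqrt{nx}\le2\Gamma$ for all $t$. The quadratic term is then at most $4\eta^2n\Gamma^2\le\eta\Gamma^2/16$.

For the linear term we exchange the order of summation:
$$\sum_{t\le\tau}y_t=\frac12\Bigl(|Z_\tau|^2-\sum_{t\le\tau}|z_t|^2\Bigr)+\sum_{s<\tau}(\tz_s-z_s)^\top(Z_\tau-Z_s).$$
The vectors $Z_\tau-Z_s$ have norm at most $2\Gamma$, and they are deterministic because the adversary is oblivious. By \eqref{eq:bernstein}, outside an event of probability $e^{-x}$,
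$$\sum_{t\le\tau}y_t\ge\tfrac12(\Gamma^2-n)-24\,\Gamma\sqrt{nx}.$$
Next, the variables $(\xi_t-\frac12)y_t\one\{|y_t|\le2\Gamma\}$ are martingale differences bounded by $\Gamma$. By Azuma's inequality, their sum up to time $\tau$ is at least $-\Gamma\sqrt{2nx}$ outside an event of probability $e^{-x}$. Thus, outside all the above events,
$$\sum_{t\le\tau}\xi_ty_t\ge\tfrac14(\Gamma^2-n)-14\,\Gamma\sqrt{nx}\ge\Gamma^2/8,$$
and \eqref{eq:logV} gives \eqref{eq:growth}. The excluded events have total probability at most $(2n+4)e^{-x}\le\delta$.

For the bound in expectation take $\delta=1/n$. We have $\log(4n^2)\le4\Lambda(|u|)$, and $R_n(u)\le\epsilon+n|u|$ on the excluded events.
\end{proof}

\subsection{A matching lower bound}
We need two lemmas. The first is the known one-dimensional bound, which goes back to \cite{SM12}. We prove it in the form that we use.

\begin{lemma}\label{lem:onedim}
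Consider any norm, and let $U\ge\epsilon$ be such that $\Lambda=\Lambda(U)\ge20$. For every strategy that is safe on average, there are a sequence of losses and a vector $u$ with $\|u\|=U$ such that
$$\E R_n(u)\ge\frac{U}{26}\min\bigl\{n,\sqrt{n\Lambda}\bigr\}.$$
If the strategy is safe, then $R_n(u)$ is also at least this large with probability at least $1/2$.
\end{lemma}
\begin{proof}
Here and below we use that $U\ge\epsilon$ implies
\begin{equation}\label{eq:Ularge}
U\sqrt n\ge\epsilon\,e^{\Lambda/2}.
\end{equation}
Let $k=\min\{n,\lfloor\Lambda/10\rfloor\}$, $m=\lfloor n/k\rfloor$, and $r=\sqrt{kn/8}\ge\frac1{13}\min\{n,\sqrt{n\Lambda}\}$. Fix $z$ with $\|z\|_*=1$. Let $z_t=\pm z$ with independent uniform signs for $t\le km$, and $z_t=0$ afterwards. By the Paley--Zygmund inequality, a sum of $m$ signs is at least $\sqrt m/2$ with probability at least $3/32\ge1/11$. Applying this to $k$ blocks, we get $\|Z_n\|_*\ge k\sqrt m/2\ge r$ with probability at least $11^{-k}$.

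For each fixed sequence $\E W_n$ is nonnegative, and its average over the signs is $\epsilon$. So some sequence has $\|Z_n\|_*\ge r$ and $\E W_n\le11^k\epsilon\le e^{\Lambda/4}\epsilon\le Ur/4$, where the last step uses \eqref{eq:Ularge}. Choose $u$ with $-u^\top Z_n=U\|Z_n\|_*$. Then $\E R_n(u)\ge3Ur/4$. If the strategy is safe then $W_n\ge0$, and Markov's inequality gives $R_n(u)\ge Ur/2$ with probability at least $1/2$.
\end{proof}

The second lemma is a standard Gaussian computation.

\begin{lemma}\label{lem:gauss}
Let $0<\Delta\le1/4$ and $g_t=\theta+\zeta_t$, where $\theta\sim N(0,\frac{\Delta^2}{d}I_d)$ and the $\zeta_t\sim N(0,\frac1{16d}I_d)$ are independent. Then $\P(|g_t|>1)\le e^{-3d/2}$. Suppose that in round $t$ one observes $v_t^\top g_t$, where $v_t$ depends only on earlier observations and on independent randomness. Then the conditional law of $\theta$ after $t$ rounds is $N(m_t,\Sigma_t)$, with
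$$\Sigma_t\preceq\frac{\Delta^2}{d}I_d\qquad\text{and}\qquad\E|m_t|^2\le\frac{16\,t\,\Delta^4}{d}.$$
\end{lemma}
\begin{proof}
First, $\P(|g_t|>1)\le\P(\chi^2_d>8d)\le2^{d/2}e^{-2d}\le e^{-3d/2}$. A round with $v_t=0$ does not change the conditional law, so let $|v_t|=1$. Gaussian conditioning gives
$$\Sigma_t=\Sigma_{t-1}-\frac{\Sigma_{t-1}v_tv_t^\top\Sigma_{t-1}}{v_t^\top\Sigma_{t-1}v_t+1/(16d)}.$$
Thus $\Sigma_t$ decreases, and its trace drops by at most $16d(\Delta^2/d)^2$ in each round. Finally, $\E|m_t|^2=\tr\Sigma_0-\E\tr\Sigma_t$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $U\ge\epsilon$ be such that $\Lambda=\Lambda(U)\ge20$. For every safe strategy there are a sequence of losses and a vector $u$ with $|u|=U$ such that, with probability at least $1/2$,
$$R_n(u)\ge\frac{U}{230}\min\Bigl\{n,\sqrt{(n+\sqrt{dn})\Lambda}\Bigr\}.$$
\end{theorem}
\begin{proof}
For $d\le n$ this follows from Lemma~\ref{lem:onedim}, so let $d>n$. Take $z_t=g_t$ as in Lemma~\ref{lem:gauss}, with $\Delta$ defined by
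$$n\Delta=\min\Bigl\{\frac n4,\ \frac{(dn)^{1/4}\sqrt\Lambda}{16}\Bigr\}\ge\frac{\sqrt n}{4}.$$
The strategy is extended arbitrarily to observations that cannot arise from admissible losses.

The sequence is admissible except with probability $ne^{-3d/2}\le1/8$. The coordinates of $Z_n$ are independent centered Gaussians with a common variance of at least $n^2\Delta^2/d$. By the Chernoff bound $\P(\chi^2_d\le\alpha d)\le(e\alpha)^{d/2}$, we have $|Z_n|\ge n\Delta/5$ except with probability $(e/25)^{d/2}\le1/8$.

Let $f_t=-a_t/W_{t-1}$ if $0<|a_t|\le W_{t-1}$, and $f_t=0$ otherwise. Let $Y=\sum_tf_t^\top z_t$. On admissible sequences, safety gives $W_n=\epsilon\prod_t(1+f_t^\top z_t)\le\epsilon e^Y$. The variables $f_t^\top(z_t-m_{t-1})$ are martingale differences with respect to the player's history, and their conditional variance is at most $1/(8d)$. Since $|f_t|\le1$, Lemma~\ref{lem:gauss} gives
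$$\E|Y|\le\sum_{t=1}^n\E|m_{t-1}|+\sqrt{\frac n{8d}}\le\frac{4\Delta^2n^{3/2}}{\sqrt d}+\frac38\le\frac\Lambda{64}+\frac38 .$$
Hence $Y\le\Lambda/8+3$ except with probability $1/8$. By \eqref{eq:Ularge} and $\Lambda\ge20$,
$$\epsilon\,e^{\Lambda/8+3}\le\epsilon\,e^{\Lambda/2}/40\le Un\Delta/10 .$$
So with probability at least $5/8$ the sequence is admissible, $|Z_n|\ge n\Delta/5$, and $W_n\le Un\Delta/10$. By averaging, the same is true for some fixed admissible sequence. For $u=-UZ_n/|Z_n|$ we then have $R_n(u)\ge Un\Delta/10$. This implies the claim because $n+\sqrt{dn}\le2\sqrt{dn}$.
\end{proof}

\subsection{Application to switching comparators}
\cite{RJCV26} obtain a regret of order $\sqrt{dKn}$, up to logarithmic factors, against comparator sequences made of $K$ constant pieces. They combine several strategies by letting a randomly chosen one play in each round. Together with Theorem~\ref{th:upper}, the same device removes the dimension when $n\ge dK$.

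\begin{corollary}
There is a safe strategy with the following property. For any fixed losses, with probability at least $1-\delta$, for all $K$ and $U$ and all sequences $u_1,\dots,u_n$ of norm at most $U$ made of $K$ constant pieces,
$$\sum_{t=1}^n(a_t-u_t)^\top z_t\le\epsilon+U\bigl(\sqrt{Kn}+K^{3/4}(dn)^{1/4}\bigr)\,\mathrm{poly}\bigl(\Lambda(U),\log(1/\delta)\bigr).$$
\end{corollary}
\begin{proof}
There are at most $2n$ dyadic intervals in $\{1,\dots,n\}$, arranged in $J=1+\lfloor\log_2n\rfloor$ levels. Assign each round to a uniformly random level. On each dyadic interval $I$, run a copy of the strategy of Theorem~\ref{th:upper} with horizon $|I|$ and budget $\epsilon/(2n)$. If $|I|=1$ the copy plays $0$. A copy acts in the rounds assigned to its level, and is told that its loss is $0$ in the other rounds. The combined strategy is safe because each copy is.

Given the assignment, each copy faces a fixed sequence. Let $Z_I'$ be its sum, and let $Z_I=\sum_{t\in I}z_t$. Then $\E|Z_I-JZ_I'|\le\sqrt{J|I|}$. By McDiarmid's inequality, with probability at least $1-\delta/2$ we have $|Z_I-JZ_I'|\le2J\sqrt{|I|\log(4n/\delta)}$ for all $I$. With probability at least $1-\delta/2$, all copies satisfy Theorem~\ref{th:upper} at confidence level $\delta/(4n)$.

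Split the $K$ pieces into at most $2JK$ disjoint dyadic intervals. If the comparator equals $u$ on such an interval $I$, compare the corresponding copy with $Ju$. Compare all the other copies with $0$. The total regret is at most $\epsilon$ plus $U\sum_I\bigl(\sqrt{|I|}+(d|I|)^{1/4}\bigr)$ times logarithmic factors, where the sum runs over the intervals of the splitting. Jensen's inequality concludes the proof.
\end{proof}

\section{Arbitrary norms and contact points}\label{sec:norms}
We now let $\|\cdot\|$ be any norm, with the adversary still oblivious. Let $D$ be the smallest number for which some Euclidean norm satisfies
\begin{equation}\label{eq:sandwich}
|z|\le\|z\|_*\le D|z|,\qquad\forall z\in\R^d .
\end{equation}
This is the Banach--Mazur distance to Euclidean space. John's theorem gives $D\le\sqrt d$, see \citep{Bal97}. A linear change of coordinates on the losses, with the dual change on the actions, does not affect the game. We may therefore assume that $|\cdot|$ in \eqref{eq:sandwich} is the standard norm. By duality, $\|u\|\le|u|\le D\|u\|$.

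There are two sets of contact points, both compact and nonempty:
$$\cC_1=\{\zeta:|\zeta|=1,\ \|\zeta\|_*=1\},\qquad\cC_D=\{w:|w|=1,\ \|w\|_*=D\}.$$
They satisfy the following analogue of John's decomposition, which goes back to \cite{Ade38}. We include the short proof.

\begin{theorem}\label{th:ader}
There are finitely supported symmetric distributions $\mu$ on $\cC_1$ and $\nu$ on $\cC_D$ such that
$$\E_{\zeta\sim\mu}\,\zeta\zeta^\top=\E_{w\sim\nu}\,ww^\top .$$
\end{theorem}
\begin{proof}
By symmetrization, it suffices to show that the convex hulls of $\{\zeta\zeta^\top:\zeta\in\cC_1\}$ and $\{ww^\top:w\in\cC_D\}$ intersect. If they do not, a symmetric matrix $B$ separates them strictly. All these matrices have trace one. After subtracting a multiple of $I_d$ from $B$, we thus have $\zeta^\top B\zeta<0<w^\top Bw$ for all $\zeta\in\cC_1$ and $w\in\cC_D$.

Let $|x|_\lambda^2=|x|^2+\lambda x^\top Bx$ with $\lambda>0$ small, and consider unit vectors $x$. Where $x^\top Bx<0$ we have $|x|_\lambda<1\le\|x\|_*$. The rest of the sphere is compact and disjoint from $\cC_1$, so $|x|_\lambda<\|x\|_*$ holds there too if $\lambda$ is small enough. In the same way $\|x\|_*<D|x|_\lambda$ on the whole sphere. This contradicts the minimality of $D$.
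\end{proof}

In the lower bound below, the adversary draws its noise from $\mu$ and hides in it a drift drawn from $\nu$. The two distributions have the same covariance, but the points of $\nu$ are $D$ times longer in the norm that matters. Computing the divergence under the law with no drift is a standard way of handling adaptive measurements, see for example \cite{Ari12}.

\begin{theorem}\label{th:norms}
Consider any norm on $\R^d$.
\begin{enumerate}
\item If $n\ge d$, then {\sc bet} with rule \eqref{eq:linear} is safe. For any fixed losses, with probability at least $1-\delta$, it satisfies for all $u\in\R^d$,
$$R_n(u)\le\epsilon+C\,D\,\|u\|\sqrt{n\bigl(\Lambda(\|u\|)+\log(1/\delta)\bigr)}.$$
\item Let $n\ge d^2$, $U\ge\epsilon$ and $\Lambda(U)\ge20$. For every safe strategy there are a sequence of losses and a vector $u$ with $\|u\|=U$ such that, with probability at least $1/2$,
$$R_n(u)\ge c\,D\,U\sqrt{\frac{n}{\log(2d)}}.$$
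\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from Theorems~\ref{th:bet} and~\ref{th:upper}. Indeed $|z_t|\le1$, $\|a_t\|\le|a_t|$, $|u|\le D\|u\|$, and $\Lambda(D\|u\|)\le\Lambda(\|u\|)+\log D\le2\Lambda(\|u\|)$.

We turn to the second part. Let
$$m=4+8\log d,\qquad\beta=\frac1{16\sqrt{nm}},\qquad r=\frac{n\beta D}{16}=\frac{D}{256}\sqrt{\frac nm}.$$
If $r\le4\sqrt n$ the claim follows from Lemma~\ref{lem:onedim}, so assume that $r>4\sqrt n$.

Let $\Sigma$ be the common matrix in Theorem~\ref{th:ader}, and let $P=\Sigma+\gamma I_d$ with $\gamma=1/(16d)$. For $w$ in the support of $\nu$, and also for $w=0$, set
$$\mu_w(\zeta)=\bigl(1+\beta\,w^\top P^{-1}\zeta\bigr)\mu(\zeta).$$
This is a probability distribution, since $\mu$ is symmetric and $|\beta w^\top P^{-1}\zeta|\le16d\beta\le1/2$. Under $\P_w$ the losses are independent copies of
$$z=\rho\,\zeta+\frac{\omega}{2D}.$$
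Here $\zeta\sim\mu_w$, $\rho$ is uniform on $[0,1/2]$, $\omega$ is uniform in the Euclidean unit ball, and the three are independent. By \eqref{eq:sandwich} we have $\|z\|_*\le1$. Moreover $\E_wz=\frac\beta4\Sigma P^{-1}w$. Let $\P$ be the mixture of the $\P_w$ with $w\sim\nu$.

\medskip\noindent{\em The comparator gains.}
We have $w-\Sigma P^{-1}w=\gamma P^{-1}w$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\Sigma$, then
$$\E_{w\sim\nu}|\gamma P^{-1}w|^2=\sum_{i=1}^d\frac{\gamma^2\lambda_i}{(\lambda_i+\gamma)^2}\le\frac{d\gamma}4=\frac1{64}.$$
So $|\gamma P^{-1}w|\le1/2$ except with probability $1/16$. For such a $w$, \eqref{eq:sandwich} gives $\|\Sigma P^{-1}w\|_*\ge D/2$. There is then a vector $v$ with $\|v\|=1$ and $\E_w\,v^\top Z_n\ge n\beta D/8=2r$. The variance of $v^\top Z_n$ under $\P_w$ is at most $n\le r^2/16$. By Chebyshev's inequality,
\begin{equation}\label{eq:drift}
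\P\bigl(\|Z_n\|_*\ge r\bigr)\ge7/8 .
\end{equation}

\medskip\noindent{\em One observation carries little information.}
The action $0$ reveals nothing, and rescaling an action changes nothing, so fix $a$ with $|a|=1$. Let $p(y|\zeta)$ be the density of $y=a^\top z$ given $\zeta$. It vanishes outside $[-1,1]$. We claim that
\begin{equation}\label{eq:envelope}
\int\max_\zeta p(y|\zeta)\,dy\le m .
\end{equation}
The density of $a^\top\omega$ is proportional to $(1-s^2)^{(d-1)/2}$ on $[-1,1]$. The integral of this function is at least $2\int_0^1(1-s)^{(d-1)/2}ds=4/(d+1)$. Hence the density $h$ of $a^\top\omega/(2D)$ is at most $D(d+1)/2\le2d^2$. It is also even and nonincreasing on $[0,\infty)$, which implies $h(s)\le1/(2|s|)$.

Now $p(y|\zeta)$ is the average of $h$ over the segment with endpoints $y$ and $y-a^\top\zeta/2$. If this segment has length at most $|y|/2$, then $h\le1/|y|$ on all of it. If it is longer, the average is at most $2/|y|$, because $h$ integrates to one. So $p(y|\zeta)\le\min\{2d^2,2/|y|\}$, and integrating over $[-1,1]$ proves \eqref{eq:envelope}.

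Let $p_w$ be the density of $y$ under $\P_w$. Where $p_0(y)>0$, put
$$q(\zeta,y)=\frac{p(y|\zeta)}{p_0(y)},\qquad\psi(y)=P^{-1}\,\E_{\zeta\sim\mu}\bigl[q(\zeta,y)\,\zeta\bigr].$$
Then $p_w=(1+\beta w^\top\psi)p_0$ and $|\beta w^\top\psi|\le1/2$. By Cauchy--Schwarz and $\Sigma\preceq P$,
$$\psi^\top P\psi=\E_{\mu}\bigl[q\,\zeta^\top\psi\bigr]\le\sqrt{\E_\mu q^2}\,\sqrt{\psi^\top P\psi}.$$
Since $\E_\mu q=1$, this gives $\psi^\top P\psi\le\E_\mu q^2\le\max_\zeta q$. At this point we use that $\nu$ has the same covariance as $\mu$:
$$\E_{w\sim\nu}\bigl(w^\top\psi(y)\bigr)^2=\psi(y)^\top\Sigma\,\psi(y)\le\max_\zeta q(\zeta,y).$$
We have $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$, and $\int p_0\psi=0$. With \eqref{eq:envelope} we conclude that
$$\E_{w\sim\nu}\KL(p_0,p_w)\le\beta^2\int p_0(y)\max_\zeta q(\zeta,y)\,dy\le\beta^2m .$$

\medskip\noindent{\em The player does not gain.}
By the chain rule, the divergence from the law of the player's history under $\P_0$ to its law under $\P_w$ is the sum of the above one-round divergences, averaged over the actions under $\P_0$. The law of these actions does not depend on $w$. The average of this divergence over $w\sim\nu$ is therefore at most $n\beta^2m=1/256$. By convexity and Pinsker's inequality, the laws of the history under $\P_0$ and $\P$ are within $1/16$ in total variation.

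Under $\P_0$ the losses are centered, so $W_t$ is a nonnegative martingale and $\P_0(W_n>16\epsilon)\le1/16$. As $W_n$ is a function of the history, $\P(W_n>16\epsilon)\le1/8$. Together with \eqref{eq:drift}, this shows that some fixed sequence with $\|Z_n\|_*\ge r$ has $W_n\le16\epsilon$ with probability at least $3/4$. On that event the best $u$ of norm $U$ satisfies $R_n(u)\ge Ur-15\epsilon\ge Ur/2$, by \eqref{eq:Ularge}.
\end{proof}

The lower bound has to be stated in probability. For the $\ell_1$ norm $D=\sqrt d$, yet a player who bets on a single random coordinate earns on average a fraction $1/d$ of the exponential wealth available on the best one. This gives an expected regret of order $\|u\|_1\sqrt{n(\Lambda+\log d)}$, although the strategy may earn nothing with probability $1-1/d$.

\subsection{Computational issues}
Once an ellipsoid is known, a round costs $O(d)$ operations and one change of coordinates. The optimal ellipsoid is only needed in the lower bound. Any Euclidean norm that satisfies \eqref{eq:sandwich} with a constant $D'\le d$ gives the first part of Theorem~\ref{th:norms} with $D'$ in place of $D$. For the $\ell_p$ norms a multiple of the standard Euclidean norm is optimal, and no preprocessing is required.

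\section{Optimal regret against adaptive adversaries}\label{sec:adaptive}
We return to the Euclidean norm. An adaptive adversary can make each loss orthogonal to the player's mean action. A weak correlation with $Z_n$ is then worthless, and the player has to learn its direction. We show that this restores the conjectured rate.

For the upper bound we use {\sc bet} with $b_t=\beta_th_t$, following the decomposition of \cite{CO18}. The direction $h_t$ is given by projected gradient ascent. That is, $h_1=0$, and $h_{t+1}$ is the projection of $h_t+\tz_t/\sqrt{24dn}$ on the unit ball. With $c_t=\xi_th_t^\top z_t$ and $\lambda_j=j/(2n)$, the length is
\begin{equation}\label{eq:mixture}
\beta_t=\frac{\sum_{j=1}^n\lambda_j\prod_{s<t}(1+\lambda_jc_s)}{\sum_{j=1}^n\prod_{s<t}(1+\lambda_jc_s)}\in\bigl(0,\tfrac12\bigr].
\end{equation}
The player observes $c_t$ because $\beta_tV_{t-1}>0$.

\begin{theorem}\label{th:adaptive}
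Consider the Euclidean norm and adaptive adversaries.
\begin{enumerate}
\item With probability at least $1-\delta$, the above strategy satisfies for all $u\in\R^d$,
$$R_n(u)\le\epsilon+|u|\Bigl(10\sqrt{n\Lambda(|u|)}+42\sqrt{n\bigl(2d+\log(4/\delta)\bigr)}\Bigr).$$
In particular $\E\max_{|u|\le U}R_n(u)\le\epsilon+C\,U\min\{n,\sqrt{n(d+\Lambda(U))}\}$ for all $U$.
\item Let $U\ge\epsilon$ be such that $\Lambda=\Lambda(U)\ge20$. For every strategy that is safe on average, there are an adaptive adversary and a fixed vector $u$ with $|u|=U$ such that
$$\E R_n(u)\ge\frac U{50}\min\Bigl\{n,\sqrt{n(d+\Lambda)}\Bigr\}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
We start with the upper bound. Let $x=2d+\log(4/\delta)$. We may assume that $x\le n$, since $R_n(u)\le\epsilon+n|u|$ always holds. Each of the following four events has probability at least $1-\delta/4$:
\begin{align*}
\sum_t|\tz_t|^2&\le24dn,&|\tZ_n-Z_n|&\le24\sqrt{nx},\\
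\sum_th_t^\top(\tz_t-z_t)&\le12\sqrt{nx},&\sum_t(2\xi_t-1)h_t^\top z_t&\ge-\sqrt{2nx}.
\end{align*}
The first follows from \eqref{eq:squares}, the second from \eqref{eq:bernstein} and a union bound over $\cN$, the third from \eqref{eq:bernstein}, and the last from Azuma's inequality. On the first event, the analysis of \cite{Zin03} gives $\sum_th_t^\top\tz_t\ge|\tZ_n|-\sqrt{24dn}$. Writing $S=\sum_tc_t$, on the intersection of the four events we obtain
$$|Z_n|\le2S+42\sqrt{nx}.$$
If $S\le5\sqrt{n\Lambda(|u|)}$, the claim now follows from Theorem~\ref{th:bet}. Otherwise, note that \eqref{eq:mixture} gives $V_n=\frac1n\sum_j\prod_t(1+\lambda_jc_t)$. Keeping only the term $j=\lceil S\rceil$,
$$\log V_n\ge\lambda_jS-\lambda_j^2n-\log n\ge\frac{S^2-1}{4n}-\log n\ge3\Lambda(|u|),$$
and Theorem~\ref{th:bet} gives $R_n(u)\le\epsilon$. The bound in expectation follows by taking $\delta=1/n$.

We now prove the lower bound. If $d\le2\Lambda$ it follows from Lemma~\ref{lem:onedim}. So assume that $d>2\Lambda\ge\max\{40,2\log n\}$. Take $\theta$ and $g_t$ as in Lemma~\ref{lem:gauss}, with
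$$\Delta=\min\Bigl\{\frac14,\ \frac1{16}\sqrt{\frac dn}\Bigr\}\ge\frac1{4\sqrt n},$$
and let $u=-U\theta/|\theta|$. View the strategy as specifying the law of $a_t$ given the past actions and observations. Let $e_t$ be the unit vector in the direction of the mean of this law, with $e_t=0$ if the mean is zero or undefined. Let $Q_t=I_d-e_te_t^\top$. The adversary plays $z_t=Q_tg_t$, except that it plays $0$ from the first round in which $|g_t|>1$ onwards. Given $\theta$ we have $\E\,a_t^\top z_t=0$ for all $t$, so the expected regret is the expectation of $-u^\top Z_n$.

Consider first the idealized game in which $z_t=Q_tg_t$ in every round. The player observes $(Q_ta_t)^\top g_t$, and $Q_t$ is a function of the player's history, so Lemma~\ref{lem:gauss} applies. It gives
$$\E(e_t^\top\theta)^2\le\E|m_{t-1}|^2+\frac{\Delta^2}d\le\Delta^2\Bigl(\frac1{16}+\frac1{40}\Bigr)\le(0.3\,\Delta)^2 .$$
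We also have $\E|\theta|\ge\E\|\theta\|_1/\sqrt d=\sqrt{2/\pi}\,\Delta$. Since $\zeta_t$ is centered and independent of $(\theta,Q_t)$,
$$\E[-u^\top z_t]=U\,\E\Bigl[|\theta|-\frac{(e_t^\top\theta)^2}{|\theta|}\Bigr]\ge U\bigl(\E|\theta|-\E|e_t^\top\theta|\bigr)\ge0.49\,U\Delta .$$

The true game and the idealized one coincide outside an event of probability at most $ne^{-3d/2}\le e^{-20}/n$. As $\E|g_t|^2\le1/8$, Cauchy--Schwarz shows that the two expectations of $u^\top Z_n$ differ by at most $Une^{-10}/\sqrt{8n}\le0.01\,Un\Delta$. In the true game the expected regret, averaged over $\theta$, is therefore at least
$$0.48\,Un\Delta\ge0.03\,U\min\bigl\{n,\sqrt{dn}\bigr\}.$$
The same holds for some fixed value of $\theta$, which also fixes $u$. The claim follows because $d+\Lambda\le3d/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ader(1938)]{Ade38}
O.~B. Ader.
An affine invariant of convex regions.
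{\em Duke Mathematical Journal}, 4, 1938.

\bibitem[Arias-Castro(2012)]{Ari12}
E.~Arias-Castro.
Detecting a vector based on linear measurements.
{\em Electronic Journal of Statistics}, 6, 2012.

\bibitem[Ball(1997)]{Bal97}
K.~Ball.
An elementary introduction to modern convex geometry.
In {\em Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem[Bubeck et~al.(2012)]{BCK12}
S.~Bubeck, N.~Cesa-Bianchi, and S.~M. Kakade.
Towards minimax policies for online linear optimization with bandit feedback.
In {\em COLT}, 2012. arXiv:1202.3079.

\bibitem[Bubeck et~al.(2018)]{BCL18}
S.~Bubeck, M.~B. Cohen, and Y.~Li.
Sparsity, variance and curvature in multi-armed bandits.
In {\em ALT}, 2018. arXiv:1711.01037.

\bibitem[Cutkosky and Orabona(2018)]{CO18}
A.~Cutkosky and F.~Orabona.
Black-box reductions for parameter-free online learning in Banach spaces.
In {\em COLT}, 2018.

\bibitem[Dani et~al.(2007)]{DHK07}
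V.~Dani, T.~P. Hayes, and S.~M. Kakade.
The price of bandit information for online optimization.
In {\em NIPS}, 2007.

\bibitem[Dawid et~al.(2011)]{DRS11}
A.~P. Dawid, S.~de~Rooij, G.~Shafer, A.~Shen, N.~Vereshchagin, and V.~Vovk.
Insuring against loss of evidence in game-theoretic probability.
{\em Statistics and Probability Letters}, 81, 2011.

\bibitem[Jacobsen et~al.(2026)]{JBIC26}
A.~Jacobsen, D.~Baudry, S.~Ito, and N.~Cesa-Bianchi.
A perturbation approach to unconstrained linear bandits.
arXiv:2603.28201, 2026.

\bibitem[Luo et~al.(2022)]{LZZZ22}
H.~Luo, M.~Zhang, P.~Zhao, and Z.-H. Zhou.
Corralling a larger band of bandits: a case study on switching regret for linear bandits.
In {\em COLT}, 2022.

\bibitem[Mayo(2026)]{May26}
J.~J. Mayo.
Curvature-matched exploration: high-probability $\widetilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball.
arXiv:2611.37836, 2026.

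\bibitem[McMahan and Orabona(2014)]{MO14}
H.~B. McMahan and F.~Orabona.
Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations.
In {\em COLT}, 2014.

\bibitem[Orabona and P\'al(2016)]{OP16}
F.~Orabona and D.~P\'al.
Coin betting and parameter-free online learning.
In {\em NIPS}, 2016.

\bibitem[Rumi et~al.(2026)]{RJCV26}
A.~Rumi, A.~Jacobsen, N.~Cesa-Bianchi, and F.~Vitale.
Parameter-free dynamic regret for unconstrained linear bandits.
2026.

\bibitem[Shamir(2015)]{Sha15}
O.~Shamir.
On the complexity of bandit linear optimization.
In {\em COLT}, 2015. arXiv:1408.2368.

\bibitem[Streeter and McMahan(2012)]{SM12}
M.~Streeter and H.~B. McMahan.
No-regret algorithms for unconstrained online convex optimization.
In {\em NIPS}, 2012.

\bibitem[van~der Hoeven et~al.(2020)]{HCL20}
D.~van~der Hoeven, A.~Cutkosky, and H.~Luo.
Comparator-adaptive convex bandits.
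In {\em NeurIPS}, 2020.

\bibitem[Zinkevich(2003)]{Zin03}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In {\em ICML}, 2003.

\end{thebibliography}
\end{document}
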